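# Ordering the I-Queue in Distributed Join-Idle-Queue: Best and Worst Disciplines in Fluid Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Join-Idle-Queue load balancing, a server asks for work by leaving a token in the I-queue of a random dispatcher. Mitzenmacher derived fluid limit equations for this system and found numerically that two changes can help. One is to use tokens last-come first-served (LCFS) rather than first-come first-served (FCFS). The other is an early threshold $z$, under which a server issues a token when a completion leaves it with at most $z$ jobs.

We ask which I-queue discipline is best, and find that the two changes conflict. Our results concern fluid equilibria with Poisson arrivals, exponential service, load $\lambda<1$, $r$ servers per dispatcher, and disciplines that do not observe server loads. For $z=0$ and all $\lambda$ and $r$, LCFS stochastically minimizes the time in system and FCFS maximizes it. For each $z\ge1$ and $\lambda$, once $r$ is large enough, FCFS minimizes the mean wait and LCFS maximizes it. At fixed $\lambda$ these two waits have orders $1/r$ and $1/\sqrt r$, and we find the constants.

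For $z=1$ and $r\ge1$, FCFS is optimal when $r^2(1-\lambda)$ exceeds an absolute constant, and is not optimal when $r^2(1-\lambda)\le 1/3$. It beats LCFS at every load once $r$ exceeds an absolute constant. We also prove that the FCFS and LCFS equilibria are unique for every threshold.

## I. Introduction

Distributed Join-Idle-Queue (JIQ), due to Lu et al. [1], balances load without probing servers when a job arrives. A server that runs out of work sends a *token* to a dispatcher, which stores it in an *I-queue*. The dispatcher uses one token for each arriving job, and picks a random server when it has none. A dispatcher holding several tokens must decide which to use, and this choice costs no communication.

The analysis in [1] treats every server in an I-queue as idle, which makes the choice irrelevant. Mitzenmacher [2] removed that assumption. His equations and simulations show LCFS slightly ahead of FCFS, and separately show that an early threshold helps greatly under high load. He recommends the threshold for systems that may become heavily loaded, notes that the variations can be combined, and leaves uniqueness of the equilibrium open.

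Wang, Feng and Cheng [3] later solved a version in which servers withdraw outdated tokens. Van Houdt [4] gave mean field models and numerical algorithms for phase-type service, with and without withdrawals. Stolyar [5] showed that waiting vanishes in the different regime where the number of dispatchers is fixed. To our knowledge, earlier work neither identifies an optimal discipline nor examines how the discipline interacts with the threshold.

Here we do both. Without a threshold, LCFS is the best discipline and FCFS the worst. With any positive threshold and $r$ large enough, they trade places. Table I shows that the effect need not be small. In this limit LCFS gains less than a factor of two without a threshold, and loses an unbounded factor with one.

| | FCFS | LCFS |
|---|---|---|
| $z=0$ | $\dfrac{\lambda(2-\lambda)}{(1-\lambda)\,r}$ (worst) | $\dfrac{\lambda}{(1-\lambda)\,r}$ (best) |
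| $z\ge1$ | $\dfrac{\lambda(2-\lambda)}{(1-\lambda)^2\,r}$ (best) | $\dfrac{\lambda^{3/2}}{(1-\lambda)\sqrt r}$ (worst) |

*Table I. Leading term of the mean wait in fluid equilibrium as $r\to\infty$, with $\lambda$ and $z$ fixed.*

The mechanism is simple. When $z=0$ a token starts out describing an empty server, so it can only get worse with age. When $z\ge1$, one randomly assigned job can cause a server to issue its next token while still busy. If that token is used promptly, the new job waits, and the following token is again issued early. The server sheds its extra job only when some token is held for about a service time. FCFS holds a constant fraction of tokens that long, but LCFS holds only a fraction of order $1/\sqrt r$.

We start from the classical fact, due to Kingman [6] and Vasicek [7], that FCFS and LCFS give the least and most variable delays. Similar comparisons arise in issuing perishable stock [8]. The additional difficulty in JIQ is feedback. The discipline changes both the loads at which later tokens are issued and the fraction of jobs assigned randomly.

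All our theorems concern equilibria of the limiting model. As in [2], we do not prove that finite systems converge to them. Service is exponential except in Theorem 2(b), and we have not computed the constants that specify how large $r$ must be.

## II. Preliminaries: Model and Notation

We use the JIQ-Random model of [2]. There are $r>0$ servers per dispatcher, and each dispatcher receives Poisson arrivals at rate $r\lambda$, where $0<\lambda<1$. Servers process jobs in arrival order, with exponential service times of mean 1. Fix a threshold $z\in\{0,1,\dots,\infty\}$. When a server with no outstanding token *completes a job* and is left with at most $z$ jobs, it sends a token to a uniformly random dispatcher. Tokens are never withdrawn.

A dispatcher always uses a token if it has one. A *discipline* is a possibly randomized, time-invariant rule for choosing the token, based on the history of that I-queue since it was last empty. It does not see the identities or loads of servers. We write $F$ for FCFS, $L$ for LCFS, and $D$ for an arbitrary discipline.

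Let $q_j$ be the fraction of I-queues with $j$ tokens. Let $s_{i,j}$ be the fraction of servers with $i$ jobs and a token in position $j\ge1$, and $s_{i,\varnothing}$ the fraction with $i\ge1$ jobs and no token. Each server receives random assignments at rate $a=\lambda q_0$, and tokens are issued at rate $\nu=\sum_{i\le z+1}s_{i,\varnothing}$ per server. With out-of-range variables set to zero, the equations of [2] combine to give

$$
\begin{aligned}
\dot q_j&=r\lambda(q_{j+1}-1_{j\ge1}q_j)+r\nu(q_{j-1}-q_j),\\
\dot s_{i,j}&=s_{i+1,j}-1_{i\ge1}s_{i,j}+a(s_{i-1,j}-s_{i,j})+r\lambda(s_{i,j+1}-s_{i,j})+\Lambda_{i,j},\\
\dot s_{i,\varnothing}&=1_{i>z}s_{i+1,\varnothing}-s_{i,\varnothing}+a(s_{i-1,\varnothing}-s_{i,\varnothing})+r\lambda s_{i-1,1}.
\end{aligned}\tag{1}
$$

Under FCFS, $\Lambda_{i,j}=1_{i\le z}s_{i+1,\varnothing}q_{j-1}$. Under LCFS, $\Lambda_{i,j}=1_{i\le z,\,j=1}s_{i+1,\varnothing}+r\nu(s_{i,j-1}-s_{i,j})$.

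## III. The Limiting Model for a General Discipline

### A. Derivation of the Equilibrium Conditions

At an equilibrium of (1), each I-queue is an M/M/1 queue with arrival rate $r\nu$ and service rate $r\lambda$. Hence $\nu=\lambda-a$, and we put $\rho=\nu/\lambda$. The remaining equations are the balance equations of a single server, whose token moves through its I-queue independently of the server's load. This description makes sense for any discipline.

**Definition.** For $a\in(0,\lambda)$ and $\nu=\lambda-a$, let $W$ be the *holding time* of a typical token in this M/M/1 queue under $D$. Consider a server with Poisson random assignments at rate $a$, whose tokens each bring a job after an independent copy of $W$. We call $a$ an *equilibrium* of $D$ if the server is stable and issues tokens at rate $\nu$.

For FCFS and LCFS these are exactly the equilibria of (1) in probability vectors. We write $a_D$ for any equilibrium of $D$, and $w_D$ for the corresponding mean wait before service. Statements about $D$ apply to all of its equilibria.

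Divide the server's history into cycles that begin when it issues a token. In stationarity, let $Y$ be its load at that moment, and $X$ its load just before the token is used. The number $G$ of random assignments between that use and the next completion has $P(G\ge j)=(a/(1+a))^j$ and mean $a$. The next cycle begins at load $\min(X+G,z)$.

Put $\xi=E(X+G-z)^+$. A cycle has mean length $\ell=EW+1+\xi/(1-a)$ and brings $1+a\ell$ jobs on average. Its mean idle time is therefore $\iota=(1-a)\ell-1$. The equilibrium condition $1/\ell=\nu$ becomes

$$
\nu\iota=1-\lambda,\qquad\text{where}\quad \iota=(1-a)EW-a+\xi. \tag{2}
$$

A server is idle only while its token is held, so $\iota\le EW$.

Let $Q$ be the time-stationary load and $N$ the load found by a typical job. Splitting jobs by type gives $\lambda P(N\ge i)=aP(Q\ge i)+\nu P(X\ge i)$. Level crossing gives $P(Q\ge i)=\lambda P(N\ge i-1)$ for $i\ge1$. Thus

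$$
P(N\ge i)=a^i+\rho\sum_{j=1}^i a^{i-j}P(X\ge j),\qquad w=EN=\frac{a+\rho EX}{1-a}. \tag{3}
$$

We also evaluate these expressions away from equilibrium, writing for example $\iota_D(a)$ and $w_D(a)$.

### B. Comparing Holding Times

**Lemma 1.** *Fix $a$, and let $d(s)=1-Ee^{-sW}$.*

*(i) Every discipline has $EW=1/(ra)$, and $Ef(W_F)\le Ef(W_D)\le Ef(W_L)$ for convex $f$.*

*(ii) Under FCFS, $d(s)=s/(s+ra)$. Under LCFS, $r\nu\, d(s)^2+(s+ra)\,d(s)=s$.*

*(iii) Under FCFS or LCFS, the holding times $W$ at $a$ and $W'$ at $a+\varepsilon>a$ can be coupled so that $W'\le W$ and $P(W'\ne W)\le\varepsilon/a$.*

*Proof.* The mean follows from Little's law. The rest of (i) is the interchange argument of [6, 7]. Within a busy period of the I-queue, the times of issue and use do not depend on the discipline. Take issue times $s<s'$ and use times $t<t'$, with $s'<t$. The pairing $(s,t'),(s',t)$ has at least as large a sum of $f$ as $(s,t),(s',t')$, and a strictly larger sum of squares. Repeated interchanges in one direction end at LCFS, and in the other at FCFS.

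For (ii), $W_F$ is exponential with rate $ra$, and $W_L$ is a busy period of the I-queue. For (iii), under FCFS take the minimum of $W$ and an independent exponential of rate $r\varepsilon$. Under LCFS, obtain $W$ from $W'$ by adding token arrivals at rate $r\varepsilon$. One of them occurs during $W'$ with probability at most $r\varepsilon EW'\le\varepsilon/a$. ∎

If $W'$ dominates $W$ in convex order, put $\kappa(t)=E(W'-t)^+-E(W-t)^+\ge0$. For $f$ with bounded continuous second derivative,

$$
Ef(W')-Ef(W)=\int_0^\infty\kappa(t)f''(t)\,dt. \tag{4}
$$

To describe the effect on the server, call the row vector $(P(X\ge j))_{j\ge1}$ the *tail* of $X$. Let $Z$ have tail $g=(a^j)_{j\ge1}$. This is the stationary load of an M/M/1 queue with arrival rate $a$ and service rate 1.

Let $A$ be the generator of the walk on $\{1,2,\dots\}$ that steps up at rate $a$, steps down at rate 1, and is killed at 0. Put $k_t=e^{tA}$. By the forward equations, if the M/M/1 queue $Z_t$ starts with tail $g+v$, then it has tail $g+vk_t$ at time $t$, and

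$$
(vk_tA)_j=aP(Z_t=j-1)-P(Z_t=j). \tag{5}
$$

Since $gA=(-a,0,0,\dots)$, the queue started empty has tail

$$
m_j(t)=a\int_0^t k_s(1,j)\,ds. \tag{6}
$$

We also use the classical spectral formula (see [9])

$$
k_t(x,y)=a^{(y-x)/2}\,\frac2\pi\int_0^\pi e^{-\sigma t}\sin x\phi\,\sin y\phi\,d\phi,\qquad \sigma=1+a-2\sqrt a\cos\phi. \tag{7}
$$

Write $\langle f\rangle=\frac2\pi\int_0^\pi f(\sigma)\sin^2\phi\,d\phi$. The lifetime $\tau$ of the walk started at 1 has density $k_t(1,1)=\langle e^{-\sigma t}\rangle$.

Let $K=Ek_W$ and $S(x,y)=P(G=y-x)$, and let $\Pi$ be the projection onto coordinates $1,\dots,z$. Denote the tails of $X$, $Y$ and $\min(Z+G,z)$ by $g+u$, $g+v$ and $g+b$. The cycle recursion reads

$$
u=vK,\qquad v=uS\Pi+b. \tag{8}
$$

Now let $z$ be finite, and use primes for a second holding time $W'$ at the same $a$. Subtracting gives $u'-u=(u'-u)S\Pi K'+v(K'-K)$. The row sums of $S\Pi K'$ are bounded away from 1, so $R'=\sum_{n\ge0}(S\Pi K')^n$ converges. Therefore

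$$
EX'-EX=v(K'-K)H,\qquad \xi'-\xi=v(K'-K)J, \tag{9}
$$

where $H=R'\mathbf 1$ and $J=R'S(I-\Pi)\mathbf 1$.

To interpret $J$, start a particle at $y$ and repeat the following steps. Add $G$, stop if the particle is above $z$, and otherwise run the killed walk for time $W'$. Then $J(y)$ is the probability of stopping above $z$. Giving two particles the same increments shows that $J$ is nondecreasing. Also $0\le J\le1\le H$.

### C. Existence and Uniqueness of the Equilibrium

**Theorem 1.** *For all $\lambda$, $r$ and $z$, every discipline has an equilibrium. For FCFS and LCFS it is unique, and for finite $z$ the function $(\lambda-a)\iota(a)$ is strictly decreasing under both. For $z=\infty$ all disciplines have the same unique equilibrium value of $a$.*

Fixed points for $z=0$ are also studied in [4], and we claim no priority for uniqueness in that case.

*Proof.* For $z=\infty$ the condition is $(\lambda-a)(1+1/(ra))=1$, which has one root. At that root the drift of the chain $Y$ at large loads tends to $a-(1-a)EW=-(1-\lambda)/\nu<0$, so the server is stable.

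Let $z$ be finite. The law of a busy period of the I-queue, and hence of $W$, is continuous in $a$ in total variation. So $\iota$ is continuous. Counting arrivals gives $0\le\xi\le a+1/r$. Thus $\nu\iota$ tends to $\infty$ as $a\to0$ and to 0 as $a\to\lambda$, and an equilibrium exists.

With the law of $W$ fixed, raising $a$ adds arrivals and so cannot increase $\iota$. With $a$ fixed and $W\le W'$, equations (2), (5) and (9) give

$$
\iota'-\iota=E\int_W^{W'}\Big(1-a+E\big[aJ(Z_t+1)-J(Z_t)\big]\Big)\,dt,
$$

where $Z_0$ has the law of $Y$ and $J(0)=0$. The integrand is at least $(1-a)(1-EJ(Z_t))\ge0$. By Lemma 1(iii), $\iota_F$ and $\iota_L$ are therefore nonincreasing in $a$. They are positive, so the claim follows. ∎

## IV. JIQ Without a Threshold

**Theorem 2.** *Let $z=0$, and let $\lambda$, $r$ and $D$ be arbitrary.*

*(a) The equilibrium times in system satisfy $T_L\le_{\rm st}T_D\le_{\rm st}T_F$.*

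*(b) If service times in the Definition have any distribution with mean 1 and finite second moment $\mu_2$, then $w_L\le w_D\le w_F$.*

*Proof.* We begin with (b). Let $V_t$ be the workload of an initially empty M/G/1 queue with arrival rate $a$. The equilibrium condition is still $\nu\iota=1-\lambda$, now with $\iota=E\int_0^WP(V_t=0)\,dt$.

The probability $P(V_t=0)$ is nonincreasing in both $t$ and $a$. By Lemma 1, $\iota_L(a)\le\iota_D(a)\le\iota_F(a)$, and the outer two functions are nonincreasing. Hence

$$
a_L\le a_D\le a_F. \tag{10}
$$

Conservation of work gives $EV_W=\iota-(1-a)EW$. The stationary mean workload is $\bar V=\lambda w+\lambda\mu_2/2$ by Brumelle's formula [10]. Splitting jobs by type gives $\lambda w=a\bar V+\nu EV_W$. At equilibrium, then,

$$
\lambda w=\frac{1-\lambda+a\lambda\mu_2/2}{1-a}-\frac{\lambda-a}{ra}.
$$

This increases with $a$, which proves (b).

For (a), the time in system is a sum of $N+1$ independent exponentials, so it suffices to order $N$. Fix $i\ge1$ and let $f(t)=\sum_{j=1}^i a^{i-j}m_j(t)$. By (3), $P(N\ge i)$ is the equilibrium value of

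$$
\Phi_D(a)=a^i+\rho\,Ef(W_D).
$$

We first show that $f$ is concave. Put $p_j=k_t(1,j)$ and $p_0=0$, so that $\dot p_j=(p_{j+1}-p_j)-a(p_j-p_{j-1})$. Using (6), the sum telescopes:

$$
f''(t)=a\,(p_{i+1}-p_i-a^ip_1).
$$

By (7), $p_j=ja^{(j-1)/2}c_j$, where $c_j=e^{-(1+a)t}I_j(2\sqrt a\,t)/(\sqrt a\,t)$. The modified Bessel functions $I_j$ decrease in $j$. Bernoulli's inequality gives $(i+1)\sqrt a-i\le a^{(i+1)/2}$. Therefore

$$
p_{i+1}-p_i\le a^{(i-1)/2}\big((i+1)\sqrt a-i\big)c_i\le a^ic_1=a^ip_1.
$$

So $f$ is concave, and $\Phi_L(a)\le\Phi_D(a)\le\Phi_F(a)$.

Next, $f$ is nondecreasing in $a$ and $0\le f\le ia^i$. For FCFS or LCFS, Lemma 1(iii) gives

$$
\Phi(a+\varepsilon)-\Phi(a)\ge ia^{i-1}\varepsilon-\frac{\varepsilon}{\lambda}\,ia^i-\rho\,\frac{\varepsilon}{a}\,ia^i=0.
$$

Together with (10), this yields
$$\Phi_L(a_L)\le\Phi_L(a_D)\le\Phi_D(a_D)\le\Phi_F(a_D)\le\Phi_F(a_F).\qquad∎$$

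## V. The Early Threshold Variation

### A. Waiting Times for Large $r$

The relevant feature of a discipline is $\delta=d(1)$, the probability that a token is held for longer than an independent service time.

**Theorem 3.** *Fix $\lambda$, let $r\to\infty$, and put $a_0=\lambda/((1-\lambda)r)$. In equilibrium, uniformly over disciplines and thresholds,*

$$
w\sim a_0(1+\delta)\quad\text{if } z=0,\qquad\qquad w\sim a_0(1+1/\delta)\quad\text{if } z\ge1.
$$

*Moreover $\delta_F\to1-\lambda$ and $\delta_L\sim(\lambda r)^{-1/2}$, which gives the formulas in Table I.*

*Proof.* From (2) and $(1-a)EW-a\le\iota\le EW$, every equilibrium has $a\le a_0$ and $a\sim a_0$. Lemma 1(ii) then gives the stated behavior of $\delta_F$ and $\delta_L$.

The remaining estimates hold for every $a\in[a_0/2,a_0]$. On this interval $\delta\ge\delta_L\ge c/\sqrt r$ for some $c=c(\lambda)>0$, so $\eta:=a/\delta=O(\sqrt a)$. Since $d$ is increasing and concave,

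$$
\min(s,1)\,\delta\le d(s)\le\max(s,1)\,\delta. \tag{11}
$$

For $z=0$, (6) gives $EX=aE\min(W,\tau)$. Replacing $\tau$ by the time of the first downward step changes its mean by $a/(1-a)$. So $EX=a\delta+O(a^2)$, and (3) gives the claim.

Let $z\ge1$. For $2\le\beta\le1/(8\eta)$, use the norm $\|y\|_\beta=\sum_x|y_x|\beta^x$ and its operator norm. Since $a\beta\le\delta/8$, we have

$$
\|k_t\|_\beta\le e^{-t(1-1/\beta-a(\beta-1))}\le e^{-3t/8},\qquad \|S\|_\beta=E\beta^G\le\frac1{1-\delta/8}.
$$

By (11), $\|K\|_\beta\le1-3\delta/8$. Hence $KS\Pi$ and $S\Pi K$ have norm at most $1-\delta/4$.

Also $|b_j|\le(j+1)a^j\le(2a)^j$, so $\|b\|_\beta\le3a\beta$. Running the cycle chain from $X=Z$ gives $v=\sum_{n\ge0}b(KS\Pi)^n$. Consequently

$$
\|u\|_\beta\le\|v\|_\beta\le12\eta\beta,\qquad |u_x|,|v_x|\le2(8\eta)^x, \tag{12}
$$

where the second bound uses $\beta=1/(8\eta)$.

By (7) and (11), $K(1,1)=1-(1+o(1))\delta$. For $x\ge2$ we have $K(x,1)\le\delta$, because a downward step is needed. The first coordinates in (8) now read

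$$
(1+a)v_1=u_1+a(1-a),\qquad u_1=v_1\big(1-(1+o(1))\delta\big)+O(\delta\eta^2).
$$

Hence $v_1\sim\eta$ and $EX=a+u_1+O(\eta^2)\sim\eta$. Equation (3) completes the proof. ∎

In particular, the approximation $w\approx\lambda/((1-\lambda)(1+r))$ of [1] for $z=0$ is asymptotically correct under LCFS, and too small by a factor of $2-\lambda$ under FCFS.

### B. The Best and Worst Disciplines

The reversal holds exactly, and not just in the leading term.

**Theorem 4.** *For each $\lambda$ and finite $z\ge1$ there is an $r_0(\lambda,z)$ such that, for all $r\ge r_0$ and all disciplines $D$,*

$$
w_F\le w_D\le w_L.
$$

*For $z=\infty$ this holds for all $\lambda$ and $r$.*

We need two lemmas. In both, $\lambda$ and a finite $z\ge1$ are fixed, $r$ is large, and $a\in[a_0/2,a_0]$. Implicit constants depend only on $\lambda$ and $z$.

**Lemma 2.** *Let $W$ and $W'$ be the holding times of two disciplines at the same $a$, with $W'$ larger in convex order. Then $|\xi'-\xi|\le2(EX'-EX)$.*

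*Proof.* Put $\Delta=K'-K$. By (9), we must show that $v\Delta f\ge0$ for $f=2H\pm J$.

The norm bound with $\beta=2$ gives $H(y)\le4\cdot2^y/\delta'$. On the other hand,

$$
S(1,1)K'(1,1)\ge \frac{Ee^{-(1+a)W'}}{1+a}\ge1-2\delta',
$$

so $H(1)\ge1/(2\delta')$. Since $H\le f\le3H$, we obtain $0<f(y)\le24\cdot2^yf(1)$.

Let $M=\int\kappa(t)k_t\,dt$, a nonnegative matrix, and let $M_0=M(1,1)$. By (4), the spectral formula for $\Delta$ is that of $M$ with an extra factor $\sigma^2=1+O(\sqrt a)$. Since $|\sin x\phi|\le x\sin\phi$,

$$
M(x,y)\le xy\,a^{(y-x)/2}M_0,\qquad |\Delta(x,y)-M(x,y)|\le O(\sqrt a)\,xy\,a^{(y-x)/2}M_0.
$$

We also have $\sum_x x\,a^{(1-x)/2}|v_x|=O(\eta)$. For $x\le z$ this follows from (12) and $\eta=O(\sqrt a)$, and for $x>z$ from $v_x=-a^x$.

Thus the terms of $v\Delta f$ with $y\ge2$ total $O(\sqrt a)\,\eta M_0f(1)$ in absolute value. Replacing $\Delta$ by $M$ in the terms with $y=1$ causes an error of the same order. Finally, $v_x\ge-a^x$ for all $x$, so

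$$
\sum_xv_xM(x,1)\ge\big(v_1-O(a^{3/2})\big)M_0.
$$

As $v_1\sim\eta\ge a$, we conclude that $v\Delta f\ge(1-o(1))\,\eta M_0f(1)\ge0$. ∎

**Lemma 3.** *Under FCFS or LCFS, the quantities $EX$, $\xi$ and $w(a)$ are Lipschitz in $a$ with constant $O(\sqrt r)$.*

*Proof.* Let primes now refer to $a+\varepsilon$, and use the norm with $\beta=2$. From (8),

$$
u'-u=\Big[\big(u(S'-S)\Pi+b'-b\big)K'+v(K'-K)\Big]R',\qquad \|R'\|\le4/\delta'=O(\sqrt r).
$$

The differences $g'-g$, $b'-b$, $S'-S$ and $A'-A$ have norm $O(\varepsilon)$. Duhamel's formula gives $\|k'_t-k_t\|\le\|A'-A\|\,te^{-3t/8}=O(\varepsilon)$. Using Lemma 1(iii),

$$
\|K'-K\|\le O(\varepsilon)+\|A\|\,E\int_{W'}^We^{-3t/8}dt=O\Big(\varepsilon+\varepsilon\sup_a|\partial_ad(3/8)|\Big).
$$

Under FCFS this is $O(r\varepsilon)$, while $\|v\|=O(1/r)$ by (12). Under LCFS, Lemma 1(ii) gives

$$
|\partial_ad|=\frac{rd(1-d)}{2r\nu d+s+ra}\le\frac1{2\nu}.
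$$

In both cases the bracket has norm $O(\varepsilon)$. So $u$ and $v$ are $O(\sqrt r)$-Lipschitz. The claim follows from $EX=(g+u)\mathbf 1$, from $\xi=a+(u-v)\mathbf 1$, and from (3). ∎

*Proof of Theorem 4.* Let $z$ be finite and let $*$ stand for $F$ or $L$. Put $\Gamma=EX_D(a_D)-EX_*(a_D)$. By Lemma 2, $\Gamma\ge0$ for $*=F$ and $\Gamma\le0$ for $*=L$.

The equilibrium condition (2) can be written as

$$
\xi=\frac{1-\lambda}{\lambda-a}+a-\frac{1-a}{ra}.
$$

The right side has derivative at least $1/(ra^2)\ge cr$, for some $c=c(\lambda)>0$. Lemmas 2 and 3 give

$$
cr|a_D-a_*|\le|\xi_D(a_D)-\xi_*(a_*)|\le2|\Gamma|+O(\sqrt r)\,|a_D-a_*|.
$$

Hence $|a_D-a_*|=O(|\Gamma|/r)$. By (3) and Lemma 3, $w_D-w_*=(1+o(1))\Gamma$ uniformly in $D$, which has the required sign.

For $z=\infty$, all disciplines share the same $a$. It suffices to show that $EX\le EX'$ when $W'$ dominates $W$ in convex order. Start both cycle chains from $X=Z$, and use superscripts to count cycles. Since $b\ge0$, the vectors $u^{(n)}$ increase to $u$, and likewise for $u'$. By (8),

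$$
(u'^{(n)}-u^{(n)})\mathbf 1=\sum_{l<n}v^{(l)}(K'-K)f_l,\qquad f_l=(SK')^{n-1-l}\mathbf 1.
$$

The function $t\mapsto v^{(l)}k_tf_l$ has second derivative $(v^{(l)}A)k_t(Af_l)$. We claim that both outer factors are nonpositive.

By (5), $vA\le0$ says that $P(Y=j)\ge aP(Y=j-1)$ for all $j$. This property holds for $Z$ and survives adding $G$. It also survives $K$, which is nonnegative and commutes with $A$.

Similarly, the conditions $f\ge0$ and $Af\le0$ hold for $\mathbf 1$ and survive $K'$. They survive the shift $\tilde f(x)=f(x+1)$, since $A\tilde f(x)=Af(x+1)-1_{x=1}f(1)$. Hence they survive $S$, which is a mixture of powers of the shift.

Each summand is therefore nonnegative by (4). Letting $n\to\infty$ completes the proof. ∎

## VI. Threshold One Under High Load

The variation recommended in [2] is $z=1$, motivated by loads above $1-1/r$. Theorem 4 fixes $\lambda$ first, so it does not address those loads. For $z=1$ we now show that FCFS remains optimal until $1-\lambda$ is of order $1/r^2$, and no further.

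**Theorem 5.** *Let $z=1$. There is an absolute constant $C$ such that:*

*(a) if $r^2(1-\lambda)\ge C$, then $w_F\le w_D$ for every $D$;*

*(b) if $r\ge C$, then $w_F<w_L$ for every $\lambda$;*

*(c) if $r\ge1$ and $r^2(1-\lambda)\le1/3$, then $w_D<w_F$ for some $D$.*

### A. Explicit Equilibrium Equations

Let $p=P(Y=1)$ and $d_k=\langle d(\sigma)/\sigma^k\rangle$. Then $d_0=1-K(1,1)$, $d_1=P(\tau\le W)$ and $d_2=E\min(\tau,W)$.

By (6), $P(X\ge j)=Em_j(W)+pK(1,j)$. Also $(1+a)p=a+P(X\ge1)$. Hence

$$
p=\frac{a(1+d_1)}{a+d_0},\qquad EX=ad_2+p(1-d_1),\qquad \iota=\frac{1-a}{ra}+EX-p. \tag{13}
$$

As an illustration, take $r=10$ and $\lambda=0.5$. Solving (2) numerically gives $w_F\approx0.194$, in agreement with [2], and $w_L\approx0.258$. The values in [2] for $z=0$ are $0.129$ and $0.110$. So the reversal is already visible at the value of $r$ used there.

At an equilibrium, (2), (3) and (13) give

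$$
\lambda w=\frac{a+\nu p}{1-a}+1-\lambda-\frac{\nu}{ra}, \tag{14}
$$

which is strictly increasing in $a$ and in $p\in[0,1]$.

For FCFS, write $B=d_1=Ee^{-ra\tau}$ and $c=a+d_0$. The busy period equation is $B(1+a+ra-aB)=1$. It yields

$$
c=a+B+aB(1-B),\qquad p_F=\frac{a(1+B)}c,\qquad EX_F=(1-B)\Big(p_F+\frac1r\Big). \tag{15}
$$

Now compare $D$ with FCFS at the same $a$. Take $\kappa$ as in (4), let $\hat\kappa$ be its Laplace transform, and set $\psi(\sigma)=\hat\kappa(\sigma)(p_D\sigma-a)$. Since $d_F(\sigma)-d_D(\sigma)=\sigma^2\hat\kappa(\sigma)$, subtracting the two copies of (13) gives

$$
\begin{aligned}
p_D-p_F&=\langle\sigma\psi\rangle/c,\\
\iota_D-\iota_F&=\langle\psi\,(1-\sigma B/c)\rangle,\\
EX_D-EX_F&=\langle\psi\,(1+\sigma(1-B)/c)\rangle.
\end{aligned}\tag{16}
$$

**Lemma 4.** *The function $p_F(a)$ is nondecreasing and $a\,\iota_F(a)$ is nonincreasing. If at $a=a_D$ the differences $\iota_D-\iota_F$ and $p_D-p_F$ are both nonnegative, or both nonpositive, then so is $w_D-w_F$. The conclusion is strict if $p_D\ne p_F$.*

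*Proof.* Measure time in units of $1/a$. Under FCFS, random assignments then have rate 1, holding times have rate $r$, and service has rate $1/a$. Raising $a$ slows service and enlarges $G$. Coupling cycle by cycle, it raises the load and reduces the rescaled idle time $a\iota_F$.

If $\iota_D\ge\iota_F$ at $a_D$, then $a_F\le a_D$ by Theorem 1. If also $p_D\ge p_F$ there, then $p_F(a_F)\le p_D(a_D)$, and (14) applies. The other case is symmetric. ∎

### B. Proof of Theorem 5

Implicit constants in this proof are absolute.

*Step 1: equilibria with small $a$.* We claim that there is an absolute $a^*\in(0,1/16]$ with the following property. If $r\ge4$ and $a_D\le a^*$, then $w_F\le w_D$, strictly unless $\kappa\equiv0$.

Work at $a=a_D$, where $1/2\le\sigma\le1+3\sqrt a$. We have $\rho\ge1/2$, using $a\le\lambda/((1-\lambda)r)$ if $\lambda\le1/2$, and $a\le a^*$ otherwise.

Since $d_0\le1$ and $d_1\ge d_0/(1+3\sqrt a)$, (13) gives $p_D/a\ge2-O(\sqrt a)$. So $\psi\ge0$ when $a^*$ is small. By (16) and $c\ge B$,

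$$
p_D\ge p_F,\qquad \Gamma:=EX_D-EX_F\ge\frac{\langle\psi\rangle}{2c},\qquad \iota_F-\iota_D\le3\sqrt a\,\frac Bc\langle\psi\rangle\le6\sqrt a\,B\Gamma.
$$

The first inequality is strict unless $\kappa\equiv0$. If $\iota_D\ge\iota_F$, Lemma 4 proves the claim.

Otherwise $\Gamma>0$, and (16) forces $(1+3\sqrt a)B>c\ge a+B$. Then $B>\sqrt a/3\ge a$, so $c\le3B$ and $1-p_F=B(1-aB)/c\ge1/4$. An FCFS cycle that starts empty has mean idle time at least $1/(a+ra)\ge B$. Thus $\iota_F\ge B/4$, and

$$
\iota_D\ge(1-24\sqrt a\,\Gamma)\,\iota_F.
$$

In this case $a_F>a_D$, so $\iota_F(a_F)\ge\iota_D(a_D)$ by (2). Also $\Gamma\le EX_D\le1+1/r\le2$. Lemma 4 now gives

$$
\frac{a_F}{a_D}\le\frac{\iota_F(a_D)}{\iota_F(a_F)}\le1+O(\sqrt a)\,\Gamma.
$$

Differentiating the equation for $B$ shows that $|a\,\partial_aB|\le B$. By (15) and (3), $a\,\partial_aw_F(a)$ is therefore bounded for $a\le1/2$. Hence $w_F\le w_F(a_D)+O(\sqrt a)\,\Gamma$. On the other hand, (3) gives $w_D\ge w_F(a_D)+\Gamma/2$. The claim follows for small $a^*$.

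*Step 2: part (a).* Starting from load 1, a server is idle at time $t$ with probability at most $t$. So $\iota\le(1-p)EW+EW^2/2$. By (13), $1-p\le d_0/a\le2EW/a$. By Lemma 1, $EW^2\le EW_L^2=2\lambda/(r^2a^3)$. Every equilibrium therefore satisfies

$$
1-\lambda\le\iota\le\frac3{r^2a^3}.
$$

If $r^2(1-\lambda)$ is large enough, then $r\ge4$ and $a_D\le a^*$, and Step 1 applies.

*Step 3: part (b).* By Step 1 we may assume $a=a_L>a^*$. Then $p_L=1-O(1/r)$ and $B/c=O(1/r)$. The second and third moments of the M/M/1 busy period give

$$
\frac{\int t\kappa(t)\,dt}{\int\kappa(t)\,dt}=\frac{EW_L^3-EW_F^3}{3(EW_L^2-EW_F^2)}=\frac{(3-\rho)\lambda}{ra^2}=O(1/r).
$$

Since $\sigma\le4$, it follows that $\psi=\hat\kappa(0)(\sigma-a+O(1/r))$, with $\hat\kappa(0)>0$. Now $\langle\sigma-a\rangle=1$ and $\langle\sigma(\sigma-a)\rangle=1+2a$. So the first two differences in (16) are positive for large $r$, and Lemma 4 gives $w_F<w_L$.

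*Step 4: part (c).* Let $D$ use the oldest token, except that it uses the second oldest whenever that token's age exceeds $t_0$. By induction over events, $D$ and FCFS hold the same tokens of age at most $t_0$. So $\min(W,t_0)$ has the same law under both, and $\kappa$ vanishes on $[0,t_0]$. By the strict inequality for squares in the proof of Lemma 1, $\kappa\not\equiv0$.

For both disciplines, $\iota$ is at least the mean idle time during $\min(W_F,t_0)$ starting from load 1. This lower bound is continuous and decreasing in $a$, and increasing in $t_0$. At $a=1/4$, its limit as $t_0\to\infty$ is at least

$$
\frac1{(1+a+ra)(a+ra)}=\frac{16}{(r+5)(r+1)}\ge\frac4{3r^2}.
$$

There $\nu\ge5/12$, and $\frac5{12}\cdot\frac4{3r^2}>1-\lambda$. Hence for some $a_1>1/4$ and all large $t_0$, every equilibrium of $D$ lies in $[a_1,\lambda]$.

For such $a$, the smallest value of $\sigma$ is $(1-\sqrt a)^2<a$. At this value, both $\sigma(p\sigma-a)$ and $(p\sigma-a)(1-\sigma B/c)$ are negative and bounded away from zero, uniformly over $a\in[a_1,\lambda]$ and $p\in[0,1]$.

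As $t\to\infty$, the weight $e^{-\sigma t}\sin^2\phi$ concentrates at that value of $\sigma$, uniformly in $a$. For large $t_0$, both functions therefore have negative integrals against this weight for all $t\ge t_0$. Integrating against $\kappa(t)$ shows that the first two differences in (16) are negative. Lemma 4 gives $w_D<w_F$. ∎

## VII. Conclusion

In the fluid equilibrium of distributed JIQ, the discipline and the threshold have to be chosen together. LCFS is optimal when servers report only on becoming idle. When they report early and $r$ is large, it is the worst choice. At a fixed load and large $r$, adding a threshold multiplies the mean wait by about $1/(1-\lambda)$ under FCFS, and by about $\sqrt{\lambda r}$ under LCFS. A system that adopts an early threshold as protection against high load therefore has good reason to keep its I-queues in FCFS order.

Theorem 5(c) shows that FCFS is not exactly optimal at the very highest loads, and we have not identified the best discipline there. It also remains to extend the reversal to general service times and to prove it for finite systems.
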